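# On the Tractability of Monotone Risk-Averse Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when monotone optimal stopping problems under nested coherent risk measures can be solved efficiently. Ren, Fu, and Marcus observed that such a problem becomes risk-neutral if the risk envelope has a least element in first-order stochastic dominance. We show that this sufficient condition is the exact boundary of tractability. Fix a coherent risk measure on a finite partially ordered set of shocks, and let the model be specified by circuits. Deciding whether to stop, with a constant margin, is in BPP if the least element exists. Otherwise it is NP-complete if the risk measure acts as a worst case, and PSPACE-complete in every remaining case. Hardness holds for two-dimensional states, even when a control limit policy is known to be optimal, whereas scalar states always admit a polynomial-time algorithm. The same boundary holds unconditionally for simulation. Without a least element, placing weight $\lambda$ on the risk measure over $T$ periods makes the logarithm of the required number of simulations of order $\lambda^2T$, up to logarithmic factors in $T$. We illustrate the results with conditional value-at-risk (CVaR) and mean–semideviation.

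**Index Terms**—Optimal stopping, coherent risk measures, risk envelope, computational complexity, simulation

## I. Introduction

Stopping problems in finance and operations are often specified by a program that updates the state from a random shock. The states are then too numerous to list, and exact dynamic programming (DP) is unavailable. A risk-averse decision-maker faces a further obstacle. Under nested coherent risk measures [1]–[3], the relevant probability law is the worst one in a risk envelope, and it depends on the unknown value function.

Monotonicity can remove this obstacle. Ren, Fu, and Marcus [4] give conditions for monotone value functions and for control limit optimal policies. They also show that if the envelope has a least element in first-order stochastic dominance (FOSD), called a minimal element in [4], then that element is always the worst law and the problem is risk-neutral. Riedel [5] made a related observation for stopping with multiple priors. The least element is missing in many ordinary models, and we ask whether some other use of monotonicity could take its place.

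For risk-neutral stopping, Chen and Goldberg [6] gave a dimension-free simulation algorithm that is polynomial in the horizon at fixed accuracy. Monotone DPs with scalar states admit approximation schemes [7]. Multilevel Picard methods handle high-dimensional semilinear equations and certain iterated expectations [8]–[10]. On the negative side, games against nature are PSPACE-hard, even to approximate [11], [12]. The same is true of pricing compound options with unbounded compounding [13], and general planning by simulation has cost exponential in the horizon [14]. In these hardness results the reduction designs the players' choices or the nested payoffs. In our setting the risk measure is fixed in advance, the dynamics and costs are monotone, and the controller can only stop. To our knowledge, no classification was known under these restrictions.

Our contributions are the following.

- **A complete classification.** For every coherent risk measure on a finite shock set, the stopping decision is in BPP, NP-complete, or PSPACE-complete, according to an explicit test on the envelope (Theorem 1). The tractable case is exactly that of a least element. Two state variables suffice for hardness, and one does not (Proposition 1).
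- **Simulation complexity.** Without a least element, exponentially many simulations are necessary (Theorem 2). We extend the algorithm of [6] to all these risk measures (Theorem 3). The two bounds place the onset of intractability at a risk weight of order $T^{-1/2}$, up to logarithms (Corollary 1).

Section II sets up the model. Section III proves the classification, Section IV treats simulation, and Section V concludes.

## II. Monotone Risk-Averse Optimal Stopping

### A. Problem Formulation

Fix a partially ordered set $(\mathcal W,\preceq)$ of $m<\infty$ shocks and a coherent risk measure
$$\rho(\phi)=\max_{P\in\mathcal A}\langle\phi,P\rangle,\qquad \phi\in\mathbb R^{\mathcal W}.$$
The *risk envelope* $\mathcal A$ is a nonempty compact convex set of probability vectors. Distribution invariance is not required. "Increasing" and "decreasing" are meant weakly, and products carry the componentwise order.

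An *instance* consists of a horizon $T$, a state space $\mathcal X=\{0,\dots,2^b-1\}^n$, an initial state $x_0$, dynamics $X_{t+1}=f_t(X_t,W_{t+1})$, stopping costs $s_t$, and continuation costs $c_t$. All instances satisfy the following condition.

**Assumption 1.** Each $f_t$ is increasing in both arguments. The costs $s_t,c_t$ are nonnegative and decreasing, and $\sum_{u<t}\max c_u+\max s_t\le1$ for all $t\le T$.

The value functions are $v_T=s_T$ and
$$v_t(x)=\min\{s_t(x),\;c_t(x)+\rho(v_{t+1}(f_t(x,\cdot)))\}.\tag{1}$$
By backward induction they are decreasing. As in [4], the *continuation loss* $L_t(x)$ is the second entry of this minimum minus the first. The *one-step loss* $M_t(x)$ is the same quantity with $s_{t+1}$ in place of $v_{t+1}$. Stopping is optimal if and only if $L_t(x)\ge0$.

For a history $h\in\mathcal W^t$, let $Z(h)\in[0,1]$ be the total cost of stopping after $h$. Write $hw$ for $h$ followed by $w$. Define
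$$V=Z\ \text{ on }\mathcal W^T,\qquad V(h)=\min\{Z(h),\rho(V(h\,\cdot))\}.\tag{2}$$
Then $V(\emptyset)=v_0(x_0)$, and $Z$ and $V$ are decreasing on each $\mathcal W^t$.

Call a law of $(W_1,\dots,W_T)$ *admissible* if all its one-step conditional laws belong to $\mathcal A$. Call an instance *terminal* if $c_t\equiv0$, $s_0\equiv1/2$, and $s_t\equiv1$ for $0<t<T$. Backward induction gives, for a terminal instance,
$$L_0(x_0)=R-\tfrac12,\qquad v_0(x_0)=\min\{R,\tfrac12\},\qquad R:=\max_{P\text{ admissible}}\mathbb E_P\,s_T(X_T).\tag{3}$$
In such an instance all $L_t$ and $M_t$ are decreasing, so a control limit policy is optimal in every dimension. All our hard instances are terminal.

We use the Azuma–Hoeffding inequality in the following form. If adapted variables $\xi_t$ lie in an interval of length $\beta$ and have conditional means at most $\mu_t$, where the $\mu_t$ are constants, then for $y\ge0$,
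$$\Pr\Big(\sum_{t=1}^{\ell}(\xi_t-\mu_t)\ge y\Big)\le e^{-2y^2/(\ell\beta^2)}.\tag{4}$$
Changing signs gives the lower-tail version.

### B. Least Elements of the Risk Envelope

A *down-set* is a set $D\subseteq\mathcal W$ whose indicator is decreasing. A law $\tilde Q\in\mathcal A$ is the *least element* of $\mathcal A$ if $\tilde Q(D)\ge P(D)$ for all $P\in\mathcal A$ and all down-sets $D$. Equivalently, $\rho(\phi)=\langle\phi,\tilde Q\rangle$ for all decreasing $\phi$. Define the *additivity defect*
$$\Delta(\rho):=\tfrac12\max\{\rho(\phi_0)+\rho(\phi_1)-\rho(\phi_0+\phi_1)\},$$
where the maximum is over decreasing $\phi_0,\phi_1:\mathcal W\to[0,1]$.

**Lemma 1.**

1. $\mathcal A$ has a least element if and only if $\Delta(\rho)=0$.
2. Let $\mathcal S$ be the union of the supports of the laws in $\mathcal A$. If $\rho(\mathbf 1_D)\in\{0,1\}$ for every down-set $D$, then $\rho(\phi)=\max_{\mathcal S}\phi$ for every decreasing $\phi$.

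*Proof.* A least element makes $\rho$ additive on decreasing functions. Conversely, if $\Delta(\rho)=0$, scaling and translation give this additivity. Choose $P\in\mathcal A$ attaining $\rho(\sum_D\mathbf 1_D)=\sum_D\rho(\mathbf 1_D)$, with sums over all down-sets. Since $P(D)\le\rho(\mathbf 1_D)$ for each $D$, equality holds for each $D$. Thus $P$ is least.

For the second part, clearly $\rho(\phi)\le\max_{\mathcal S}\phi$. If $w\in\mathcal S$, the down-set $D=\{\phi\ge\phi(w)\}$ has $\rho(\mathbf 1_D)>0$, hence $\rho(\mathbf 1_D)=1$. Some $P\in\mathcal A$ is therefore concentrated on $D$, and $\rho(\phi)\ge\phi(w)$. ∎

## III. Complexity of the Stopping Decision

In this section the input lists $x_0$ and Boolean circuits for the maps $f_t,s_t,c_t$, with costs written in binary. The promise problem $\mathrm{STOP}(\rho)$ is as follows: given an instance with $|L_0(x_0)|\ge1/4$, decide whether stopping at time $0$ is optimal. Complexity classes are understood as classes of promise problems. The next assumption is needed only for the algorithms.

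**Assumption 2.** Given rational $\phi$, the value $\rho(\phi)$ can be computed to $k$ binary places in time polynomial in $k$ and the length of $\phi$.

### A. Scalar States

The following is an additive version of the step-function method of [7].

**Proposition 1.** Under Assumption 2, if $n=1$, all $v_t$ can be approximated uniformly within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

*Proof.* Put $\delta=\varepsilon/(4T+4)$. Suppose a decreasing step function $\hat v_{t+1}$ has been stored. Let $u:\mathcal X\to[0,1]$ be the right side of (1) computed from $\hat v_{t+1}$, or let $u=s_T$ if $t=T$. This function is decreasing.

Evaluate $u$ within $\delta$ at the endpoints of $\mathcal X$. Repeatedly bisect any interval that has interior points and whose computed endpoint values differ by more than $3\delta$. Across a bisected interval $u$ falls by more than $\delta$. Hence at most $1/\delta$ intervals are bisected at each of the $b$ depths.

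Let $\hat v_t(x)$ be the least computed value at a grid point not exceeding $x$, truncated to $[0,1]$. Then $\hat v_t$ is decreasing and $u-\delta\le\hat v_t\le u+4\delta$. Since (1) is nonexpansive in the maximum norm, the accumulated error is at most $\varepsilon$. ∎

### B. Two-Dimensional States

Without a least element there are two statistical tests such that an admissible law can pass either one, but not both. We use this choice to write bits. Recording a bit on two wires is the standard dual-rail device [15]. Placing an arbitrary function on an antichain follows the idea of slice functions [16].

**Lemma 2.** Suppose $\mathcal A$ has no least element, and fix a down-set $D$. Given a circuit $F:\{0,1\}^k\to\{0,1\}$ and a set $\Gamma\subseteq\{1,\dots,k\}$, one can construct in polynomial time a terminal instance with $n=2$ and $T=O(k\log 2k)$, as follows.

The periods form $k$ consecutive windows. The first shock $W$ of window $j$ determines a *toss* $\tau_j=\mathbf 1_D(W)$, and the whole window determines a bit $z_j$. Moreover:

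1. $z_j\le\tau_j$ for every $j\in\Gamma$.
2. Under every admissible law, $s_T(X_T)\le F(z)$ with probability at least $19/20$.
3. Suppose a rule selects each intended bit $z_j^*$ from the shocks up to and including toss $j$, with $z_j^*\le\tau_j$ for $j\in\Gamma$. Then there is an admissible law under which the tosses are independent with mean $\rho(\mathbf 1_D)$, and $s_T(X_T)=F(z^*)$ with probability at least $19/20$.

*Proof.* **Tests.** By Lemma 1, $\Delta(\rho)>0$. Scaling, rounding, and translating a maximizing pair gives decreasing integer-valued functions $\phi_0,\phi_1\ge2$ with
$$\rho(\phi_0)+\rho(\phi_1)\ge\rho(\phi_0+\phi_1)+5.$$
The integers $\mu_i=\lfloor\rho(\phi_i)\rfloor-1\ge1$ then satisfy
$$\rho(\phi_i)\ge\mu_i+1,\qquad \rho(\phi_0+\phi_1)\le\mu_0+\mu_1-1.\tag{5}$$
These are constants of the reduction. Put $\beta=\max(\phi_0+\phi_1)$, and choose $\ell=O(\log2k)$ so that $\eta:=e^{-2\ell/\beta^2}\le1/(40k)$.

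A window consists of a toss period followed by $\ell$ test periods. *Test $i$ passes* if the sum of $\phi_i(W_t)$ over these $\ell$ periods is at least $\ell\mu_i$. By (4) and (5), both tests pass with probability at most $\eta$ under any admissible law. If the maximizer for $\phi_i$ is used in all $\ell$ periods, test $i$ fails with probability at most $\eta$.

Let $e_{ij}$ indicate that test $i$ passes in window $j$, except that $e_{1j}$ is multiplied by $\tau_j$ when $j\in\Gamma$. Set $z_j=e_{1j}$. This gives property 1.

**Dynamics.** Put $A=\ell\beta+1$, let $B$ be the least power of two with $B\ge2A$, and set $2^b=B2^k$. We use reflected coordinates $y_i=2^b-1-x_i$ for $i=0,1$, starting from $y=(0,0)$. Window $j$ acts as follows.

- In the toss period, add $A\tau_j$ to $y_1$ if $j\in\Gamma$, and add $A$ otherwise.
- In each test period, add $\phi_i(W_t)$ to $y_i$ for $i=0,1$.
- After the last addition, apply
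$$y_i\mapsto B\big(2\lfloor y_i/B\rfloor+\mathbf 1\{y_i\bmod B\ge\theta_i\}\big),\qquad \theta_0=\ell\mu_0,\quad\theta_1=A+\ell\mu_1.$$

Truncate all results at $2^b-1$; this has no effect on paths from $y=(0,0)$. Each operation is increasing in $y$ and decreasing in the shock. Hence the dynamics of $x$ are increasing in both arguments.

Less than $B$ is added to each coordinate during a window. Consequently, at time $T$, the integer $u_i=\lfloor y_i/B\rfloor$ has binary digits $e_{i1},\dots,e_{ik}$.

**Terminal cost.** Identify integers with their binary expansions and set
$$s_T=\begin{cases}0,&u_0+u_1<2^k-1,\\ F(u_1),&u_0+u_1=2^k-1,\\ 1,&u_0+u_1>2^k-1.\end{cases}$$
The middle case is an antichain in $(u_0,u_1)$. Thus $s_T$ is increasing in $y$, and decreasing in $x$, for every $F$.

If no window passes both tests, then $e_{0j}+e_{1j}\le1$ for all $j$. Hence $u_0+u_1\le2^k-1$ and $s_T\le F(z)$. The exceptional probability is at most $k\eta$, which proves property 2.

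For property 3, use the maximizer for $\mathbf 1_D$ in every toss period, and the maximizer for $\phi_{z_j^*}$ in the test periods of window $j$. Except with probability $2k\eta$, each window passes its intended test and fails the other. Then $e_{1j}=z_j^*$ and $e_{0j}=1-z_j^*$ for all $j$, so $s_T=F(z^*)$. ∎

### C. The Classification

We need the following property of the interactive proof for quantified Boolean formulas, due to Shamir [17], in the form given by Shen [18].

**Lemma 3 ([17], [18]).** From a quantified Boolean formula $\Psi$ one can efficiently compute polynomially bounded integers $J,d$ for which the following holds over every prime field $\mathbb F_q$. A *transcript* is a sequence $(\pi_1,\zeta_1,\dots,\pi_J,\zeta_J)$ of univariate polynomials $\pi_j$ of degree at most $d$ and challenges $\zeta_j\in\mathbb F_q$. There is an acceptance test, running in time polynomial in $|\Psi|$ and $\log q$, such that:

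1. If $\Psi$ is true, some rule for choosing $\pi_j$ from the earlier challenges leads to acceptance for every challenge sequence.
2. If $\Psi$ is false, each prefix ending in $\pi_j$ determines at most $d$ *bad* field elements, and in every accepted transcript some challenge is bad for its prefix.

The bad elements are the roots of the difference between $\pi_j$ and the honest polynomial, when that difference is nonzero.

**Theorem 1.** Under Assumption 2, exactly one of the following cases applies.

1. $\mathcal A$ has a least element. Then $\mathrm{STOP}(\rho)$ is in BPP.
2. $\mathcal A$ has no least element, and $\rho(\mathbf 1_D)\in\{0,1\}$ for all down-sets $D$. Then $\mathrm{STOP}(\rho)$ is NP-complete.
3. $\mathcal A$ has no least element, and $0<\rho(\mathbf 1_D)<1$ for some down-set $D$. Then $\mathrm{STOP}(\rho)$ is PSPACE-complete.

The hardness assertions hold for terminal instances with $n=2$, and they do not require Assumption 2.

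*Proof.* **Membership.** In case 1, recursion (2) is risk-neutral with shock law $\tilde Q$, as in [4, Proposition 1]. This law is computable from
$$\tilde Q(w)=\rho(\mathbf 1_{\{u\preceq w\}})-\rho(\mathbf 1_{\{u\prec w\}}).$$
Replacing it by a dyadic law within total variation $1/(100T)$ changes $V$ by at most $1/100$. The algorithm of [6], or Theorem 3 below with $r=0$, estimates the $m$ values $V(w)$ within $1/10$ in randomized polynomial time. At fixed accuracy the latter algorithm uses only a bounded nesting of averages, medians, and minima, so bit lengths remain polynomial. These estimates determine the sign of $L_0(x_0)$.

In case 2, Lemma 1 and backward induction give
$$L_0(x_0)=\max_{w\in\mathcal S^T}\min_{1\le t\le T}Z(w_{1:t})-Z(\emptyset).$$
A path $w$ is therefore an NP certificate.

In every case, depth-first evaluation of (2), with error $1/(100T)$ per level, uses polynomial space.

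**NP-hardness.** Apply Lemma 2 to a circuit $F$ with $\Gamma=\emptyset$. If $F$ is satisfiable, then $R\ge19/20$. Otherwise $R\le1/20$. By (3), this reduces circuit satisfiability to $\mathrm{STOP}(\rho)$.

**PSPACE-hardness.** Let $p=\rho(\mathbf 1_D)\in(0,1)$, and fix a rational $p'\in(0,p]$. Given $\Psi$, take $J,d$ from Lemma 3. Choose $\Lambda=O(\log|\Psi|)$ and $a=\lceil p'\Lambda/2\rceil$ such that
$$Je^{-p^2\Lambda/2}\le1/20,\qquad Jd\,p^a\le1/20.\tag{6}$$
Find a prime $q\in(2^\Lambda,2^{\Lambda+1})$ by exhaustive search, which takes polynomial time.

Encode a transcript as a bit string in chronological order. Each polynomial coefficient occupies $\Lambda+1$ bits and is read modulo $q$. Each challenge occupies $\Lambda$ bits and is read as an integer below $q$. Let $\Gamma$ be the set of challenge positions. Let $F$ accept exactly when the transcript is accepted and every challenge contains exactly $a$ ones. Apply Lemma 2.

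Suppose $\Psi$ is true. Intend to write the polynomials prescribed by Lemma 3. Within each challenge, intend to write ones at the first $a$ successful tosses and zeros elsewhere. Use the law supplied by property 3 of Lemma 2. By (4) and (6), every challenge has at least $a$ successful tosses with probability at least $19/20$. In that event $F(z^*)=1$. Hence $R\ge9/10$.

Suppose $\Psi$ is false, and fix any admissible law. When a challenge begins, its bad elements are determined by the past. Each bad element is represented by at most one string with $a$ ones. By property 1 of Lemma 2, writing that string requires success at $a$ specified tosses. Each toss has conditional success probability at most $p$, so this event has conditional probability at most $p^a$. Lemma 3 and (6) give $\Pr(F(z)=1)\le Jd\,p^a\le1/20$. Property 2 of Lemma 2 now yields $R\le1/10$, and (3) completes the reduction. ∎

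**Remark 1.** By (3), the same instances make it hard to approximate $v_0(x_0)$ within $1/6$. They have decreasing $s_t$, $M_t$, and $L_t$, so knowing that a control limit is optimal does not help to locate it. Theorem 1 also gives a converse to [4, Proposition 1]. Without a least element, a polynomial-time reduction to efficiently simulable risk-neutral stopping that preserves a constant margin would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, by [6]. This is so even if the new model has larger dimension and a cost-dependent transition law.

The control limit theorem of [4] assumes comonotonicity of both the risk measure and the state vector. The next two examples show that dropping either assumption can cause PSPACE-completeness. Their parameters are taken to be rational.

**Example 1 (CVaR with two shock coordinates).** Let $\mathcal W$ be a product of two chains, each with at least two points, with bottom $\bot$ and top $\top$. Let $P_0$ have full support, and let $\mathcal A=\{P:P\le P_0/\alpha\}$ for $\alpha\in(0,1]$. We claim that case 3 applies if
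$$P_0(\bot)<\alpha<1-P_0(\top),\tag{7}$$
and that case 1 applies otherwise.

Here $\rho(\mathbf 1_D)=h_\alpha(P_0(D))$, where $h_\alpha(u)=\min\{1,u/\alpha\}$. Suppose $\tilde Q$ is least. Take incomparable $w,w'$, and let $D$ consist of the points strictly below at least one of them. Adding $w$, $w'$, or both to $D$ gives down-sets. Additivity of $\tilde Q$ then forces the concave function $h_\alpha$ to be affine between $P_0(D)$ and $P_0(D\cup\{w,w'\})$. Thus $\tilde Q/P_0$ takes the same value, $0$ or $1/\alpha$, at $w$ and $w'$.

The two remaining corners of $\mathcal W$ are incomparable, and every point other than $\bot,\top$ is incomparable with one of them. Hence $\tilde Q/P_0$ is identically $0$ or identically $1/\alpha$ off $\{\bot,\top\}$. The mass of this set under $\tilde Q$ is $h_\alpha(1-P_0(\top))-h_\alpha(P_0(\bot))$, so (7) fails. Under (7) there is therefore no least element, and $0<\rho(\mathbf 1_{\{\bot\}})<1$.

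If (7) fails, either $\delta_\bot$ or the law equal to $P_0/\alpha$ off $\top$ is least. In particular, two independent fair binary shocks give PSPACE-completeness for $1/4<\alpha<3/4$ and a problem in BPP at all other levels. □

**Example 2 (Mean–semideviation with a scalar shock).** Let $W$ be uniform on $\{1,2,3\}$, and let $\rho(\phi)=\mathbb E\phi+\lambda\mathbb E(\phi-\mathbb E\phi)_+$ with $0<\lambda\le1$. The functions $\mathbf 1_{\{1\}}$ and $\mathbf 1_{\{1,2\}}$ each have semideviation $2/9$, while their sum has semideviation $1/3$. Thus $\Delta(\rho)\ge\lambda/18$. Also $\rho(\mathbf 1_{\{1\}})=1/3+2\lambda/9\in(0,1)$. The problem is PSPACE-complete for every such $\lambda$, although the next-state vector is always comonotone. □

**Example 3 (Worst case).** For $\rho(\phi)=\max_{\mathcal W}\phi$, case 1 applies if $\mathcal W$ has a least point, and case 2 applies otherwise. □

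## IV. Simulation Complexity

We now drop Assumption 2 and hide the instance. A *query* specifies a shock history and returns the states and costs along it. Let $N_\rho(T,\varepsilon)$ be the least number of queries with which a randomized algorithm can estimate $v_0(x_0)$ within $\varepsilon$, with probability at least $2/3$, on every instance of horizon $T$. The algorithm knows $\rho$, and the dimension is unrestricted.

### A. An Exponential Lower Bound

**Theorem 2.** For $\varepsilon\le1/6$,
$$N_\rho(T,\varepsilon)\ge\tfrac15\exp\big(\Delta(\rho)^2T-18\big).$$
The bound holds for terminal instances with known dynamics.

*Proof.* Write $\Delta=\Delta(\rho)$. At least one query is necessary, so we may assume $\Delta\sqrt T\ge3$.

Let the state record the shocks through the order embedding $\iota(w)=\mathbf 1_{\{u\preceq w\}}\in\{0,1\}^m$. Any decreasing $G:\mathcal W^T\to\{0,1\}$ then defines a terminal instance, with $s_T(x)=\max\{G(w):\iota(w)\ge x\}$ and $\max\emptyset=0$.

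Take $\phi_0,\phi_1$ attaining $\Delta$, and put $\psi=(\phi_0+\phi_1)/2$ and $\mu=\rho(\psi)$. For independent fair bits $\sigma_1,\dots,\sigma_T$, define the decreasing functions
$$G_0(w)=\mathbf 1\Big\{\sum_t\psi(w_t)>T\mu+\sqrt T\Big\},$$
$$G_\sigma(w)=\max\Big(G_0(w),\ \mathbf 1\Big\{\sum_t\phi_{\sigma_t}(w_t)\ge T(\mu+\Delta)-2\sqrt T\Big\}\Big).$$
By (3) and (4), the instance $G_0$ has value at most $e^{-2}$.

The variables $\rho(\phi_{\sigma_t})\in[0,1]$ have mean $\mu+\Delta$. With probability at least $1-e^{-2}$, their sum is at least $T(\mu+\Delta)-\sqrt T$. For such $\sigma$, using the maximizer for $\phi_{\sigma_t}$ in period $t$ gives $R\ge1-e^{-2}$, so the value is $1/2$.

A correct algorithm therefore outputs a number below $1/3$ with probability at least $2/3$ on $G_0$. On the random instance $G_\sigma$, it does so with probability at most $e^{-2}+(1-e^{-2})/3$. These probabilities differ by more than $1/5$.

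Fix a path $w$. The two functions can differ at $w$ only if $G_0(w)=0$. In that case $\sum_t\phi_{\sigma_t}(w_t)$ has mean at most $T\mu+\sqrt T$ over $\sigma$. Thus (4) gives
$$\Pr_\sigma\big(G_\sigma(w)\ne G_0(w)\big)\le e^{-2(\Delta\sqrt T-3)^2}\le e^{18-\Delta^2T}.$$
The queries made on $G_0$ are independent of $\sigma$. With the same internal randomness, the two runs agree until a differing value is queried. Hence $Ne^{18-\Delta^2T}\ge1/5$. ∎

**Remark 2.** If $\Delta(\rho)>0$, then even $n=2$ requires $2^{\Omega(T/\log T)}$ queries. In Lemma 2, take $\Gamma=\emptyset$ and compare $F\equiv0$ with the indicator of a uniformly random string. Each query reveals $F$ at no more than one string.

### B. A Dimension-Free Algorithm

**Definition 1.** The risk measure $\rho$ has *radius at most $r$* if there are a compact set $\mathcal B\subseteq\mathcal A$ and a law $Q$ such that:

- $\rho^\circ(\phi):=\max_{P\in\mathcal B}\langle\phi,P\rangle$ equals $\rho(\phi)$ for all decreasing $\phi$.
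- Every $P\in\mathcal B$ satisfies $P\ll Q$ and $\sum_{w:Q(w)>0}(P(w)-Q(w))^2/Q(w)\le r$.

A least element gives radius $0$. Taking $Q$ uniform always gives radius at most $m$, so we assume $r\le m$. Put $\kappa=\max\{1,rT\}$.

For $G:\mathcal W^T\to[0,1]$, define its nested risk $Y=\mathcal RG$ by $Y=G$ on $\mathcal W^T$ and $Y(h)=\rho^\circ(Y(h\,\cdot))$. We first estimate $\mathcal RG$. The method is a discrete multilevel Picard scheme [8], [9], analyzed in the weighted norm used for backward stochastic differential equations [19].

**Lemma 4.** For every history $h$ and $k\ge1$, one can estimate $\mathcal RG(h)$ with mean-square error at most $e^{6\kappa}2^{-k}$, using at most $(265m^2T^3)^k$ evaluations of $G$.

*Proof.* Padding with irrelevant periods reduces the claim to $h=\emptyset$. Enlarge $r$ to $\kappa/T$, and put $\beta=1+4r$. Throughout the proof, shocks are independent with law $Q$.

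**Contraction.** Let $g(\phi)=\rho^\circ(\phi)-\langle\phi,Q\rangle$. By Cauchy–Schwarz,
$$|g(\phi)-g(\psi)|^2\le r\operatorname{Var}_Q(\phi-\psi).\tag{8}$$
For functions on histories, define
$$K\xi(h)=\mathbb E\Big[\sum_{u=|h|}^{T-1}\xi(W_{1:u})\,\Big|\,h\Big],$$
$$\|\xi\|^2=\sum_{t<T}\beta^t\,\mathbb E\,\xi(W_{1:t})^2,\qquad [y]^2=\sum_{t<T}\beta^t\,\mathbb E\operatorname{Var}_Q y(W_{1:t}\,\cdot).$$
Write $y_t=K\xi(W_{1:t})$ and $\xi_t=\xi(W_{1:t})$. The conditional mean of $y_{t+1}$ is $y_t-\xi_t$, and $(y_t-\xi_t)^2\ge y_t^2/\beta-\xi_t^2/(\beta-1)$. Therefore
$$\mathbb E\operatorname{Var}(y_{t+1}\mid W_{1:t})\le\mathbb Ey_{t+1}^2-\mathbb Ey_t^2/\beta+\mathbb E\xi_t^2/(4r).$$
Multiply by $\beta^t$, sum, and use $y_T=0$. This gives
$$r[K\xi]^2\le\|\xi\|^2/4.\tag{9}$$

Put $a(h)=g(Y(h\,\cdot))$ and $\bar G(h)=\mathbb E[G\mid h]$, so that $Y=\bar G+Ka$. Orthogonality of martingale increments gives $[\bar G]^2\le\beta^T/4$. By (8) and (9), $\|a\|\le\sqrt r\,[\bar G]+\|a\|/2$. Hence $\|a\|^2\le r\beta^T$.

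**Estimator.** Let $H=\lceil52\kappa T\rceil$ and $\hat a_0=0$. For $k\ge1$, set $\hat Y_k=G$ on $\mathcal W^T$, and otherwise set
$$\hat Y_k(h)=\operatorname{Avg}_{H^k}G(W)+\sum_{l=1}^{k-1}\operatorname{Avg}_{H^{k-l}}\sum_{u=|h|}^{T-1}(\hat a_l-\hat a_{l-1})(W_{1:u}),$$
$$\hat a_k(h)=g(\hat Y_k(h\,\cdot)).$$
Here $\operatorname{Avg}_N$ averages over $N$ independent continuations $W$ of $h$, and every recursive call uses fresh randomness. Telescoping gives
$$\mathbb E\hat Y_k-Y=K(\mathbb E\hat a_{k-1}-a).\tag{10}$$

**Error.** Put $d_l(h)=\mathbb E(\hat a_l(h)-a(h))^2$ and $e_l=\|\sqrt{d_l}\|^2/(r\beta^T)$. Then $e_0\le1$. The variance $\sigma_k^2(h)$ of $\hat Y_k(h)$ satisfies
$$\sigma_k^2(h)\le H^{-k}+2T\sum_{l=1}^{k-1}H^{l-k}K(d_l+d_{l-1})(h).$$
Consequently, for $t\le t'\le T$,
$$\beta^t\,\mathbb E\sigma_k^2(W_{1:t'})\le\beta^T\nu_k,\qquad \nu_k:=H^{-k}+2\kappa\sum_{l=1}^{k-1}H^{l-k}(e_l+e_{l-1}).\tag{11}$$
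By (8) and (10),
$$d_k(h)\le r\operatorname{Var}_Q\big(K(\mathbb E\hat a_{k-1}-a)(h\,\cdot)\big)+r\sum_wQ(w)\sigma_k^2(hw).$$
Summing with weights and using (9), (11), and Jensen's inequality gives $e_k\le e_{k-1}/4+T\nu_k$.

If $e_l\le2^{-l}$ for all $l<k$, then $\nu_k\le26\kappa2^{-k}/H\le2^{-k}/(2T)$, and so $e_k\le2^{-k}$. By induction these bounds hold for all $k$. Since $(K\xi(\emptyset))^2\le T\|\xi\|^2$, the mean-square error at the root is at most
$$\kappa\beta^Te_{k-1}+\beta^T\nu_k\le3\kappa e^{4\kappa}2^{-k}\le e^{6\kappa}2^{-k}.$$

**Cost.** The number of evaluations is bounded by the increasing sequence
$$C_k=H^k+2mT\sum_{l=1}^{k-1}H^{k-l}C_l.$$
Induction gives $C_k\le(5mTH)^k$, and $H\le53mT^2$. ∎

To include stopping, we adapt the iteration of Chen and Goldberg [6]. Their conditional expectation can be replaced by $\mathcal R$, because the argument below uses only monotonicity and translation invariance.

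**Theorem 3.** If $\rho$ has radius at most $r$, then for $0<\varepsilon\le1/2$,
$$N_\rho(T,\varepsilon)\le(2mT)^{C(rT+\log(1/\varepsilon))/\varepsilon},$$
where $C$ is a universal constant.

*Proof.* Set $\delta=\varepsilon/2$, $J=\lceil2/\varepsilon\rceil$, and $G^0=0$. Given $G^j$, let $Y^j=\mathcal RG^j$. Suppose for now that we have estimates satisfying
$$Y^j\le\hat Y^j\le Y^j+\delta\quad\text{at all histories}.\tag{12}$$
Define
$$G^{j+1}(w)=G^j(w)+\Big(\min_{0\le t\le T}(Z-\hat Y^j)(w_{1:t})\Big)_+.$$

**Lower bound on $V$.** We claim that $Y^j\le Z$ for all $j$. This is clear for $j=0$. If it holds for $j$, then every path $w$ through a history $h$ satisfies
$$G^{j+1}(w)\le G^j(w)+Z(h)-Y^j(h).$$
Applying $\mathcal R$ below $h$ gives $Y^{j+1}(h)\le Z(h)$. In particular, $0\le G^j\le1$.

Because $V$ is decreasing, (2) remains valid with $\rho^\circ$ in place of $\rho$. Backward induction now gives $Y^J\le V$.

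**Upper bound on $V$.** The functions $Y^j$ increase with $j$, so the gaps $\gamma^j(w)=\min_t(Z-Y^j)(w_{1:t})$ decrease with $j$. For $j<J$ we have $G^{j+1}-G^j\ge\gamma^J-\delta$. Summing gives $\gamma^J\le\delta+1/J\le\varepsilon$ on every path.

If $(V-Y^J)(h)>\varepsilon$ at a nonterminal history, then (2) forces the same inequality at some successor. Starting from the root would produce a path on which $Z-Y^J>\varepsilon$ throughout, a contradiction. Thus $|\hat Y^J(\emptyset)-V(\emptyset)|\le\varepsilon$.

**Implementation.** Take $k=O(\kappa+\log(1/\varepsilon))$ in Lemma 4, so that the mean-square error is at most $\delta^2/16$. Let $\hat Y^j(h)$ be $\delta/2$ plus the median of $O(T\log2m+\log J)$ independent estimates. Compute each value only when it is first needed, and store it. Each $G^j$ is then a single well-defined function, independent of the randomness used at stage $j$. Truncate it at $1$, which changes nothing while (12) holds.

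There are at most $(2m)^T$ histories. A union bound shows that (12) holds for all $j\le J$ with probability at least $2/3$. One evaluation of $G^{j+1}$ needs one query and $(2mT)^{O(\kappa+\log(1/\varepsilon))}$ evaluations of $G^j$. Multiplying over the $J+1$ stages proves the bound. ∎

### C. The Critical Level of Risk Aversion

Fix a nominal law $P_0$ with full support, and consider the mean–risk family
$$\rho_\lambda=(1-\lambda)\mathbb E_{P_0}+\lambda\rho,\qquad 0<\lambda\le1.$$

**Corollary 1.** Fix $\varepsilon\in(0,1/6]$. There are constants $c,C>0$, independent of $\lambda$ and of $T\ge2$, for which the following hold.

1. If $\mathcal A$ has a least element, then $\log N_{\rho_\lambda}(T,\varepsilon)\le C\log T$.
2. Otherwise,
$$c\lambda^2T-C\le\log N_{\rho_\lambda}(T,\varepsilon)\le C(1+\lambda^2T)\log T.$$

*Proof.* Linearity of expectation gives $\Delta(\rho_\lambda)=\lambda\Delta(\rho)$. In the first case, Lemma 1 shows that $\rho_\lambda$ has radius $0$. In either case its envelope is $(1-\lambda)P_0+\lambda\mathcal A$, so taking $Q=P_0$ gives radius at most $\lambda^2/\min_wP_0(w)$. Apply Theorems 2 and 3. ∎

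**Example 4.** For the mean–semideviation of Example 2, and for mean–CVaR under (7), polynomially many simulations suffice when $\lambda=O(T^{-1/2})$. This is the scaling under which nested risk measures have nontrivial continuous-time limits [20]. For $\lambda=T^{-1/2+a}$ with $0<a\le1/2$, the required number is $\exp(T^{2a+o(1)})$. With a totally ordered shock, mean–CVaR is additive on decreasing functions, and polynomially many simulations suffice for every $\lambda$. □

## V. Conclusions

For monotone stopping problems with finitely many shocks and at least two state variables, a least element of the risk envelope is the exact condition for efficient approximation. This holds unconditionally for simulation, and for circuit models unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When the least element is absent, the stopping decision is PSPACE-complete unless the risk measure acts as a worst case, in which case it is NP-complete. Control limit structure does not remove the difficulty, but a risk weight of order $T^{-1/2}$ restores polynomial simulation cost.

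The hardness results concern succinctly described models, whose state spaces may be exponentially large. They do not apply to explicitly tabulated models. We have not closed the factor $\log T$ in Corollary 1 or treated continuous shock distributions.
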